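# Balls of global convergence for a family of third-order iterative processes, optimal at both ends of the family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a family of third-order iterative processes, depending on $p\in(0,1]$, which is obtained by removing the second derivative from Chebyshev's method. The operator acts between Banach spaces and has a Lipschitz derivative on a sufficiently large domain. Given an auxiliary point with Kantorovich parameter $h<1/2$, we obtain a computable radius within which every starting point leads to the solution. In terms of the three Kantorovich constants, this radius is the best possible for $p=1$ and, in the class of quadratic operators, for every $p$. In these two cases it is positive for all $h<1/2$ and decays only logarithmically as $h\to1/2$. We also determine the best radius that is valid for all $p$ simultaneously. The theorem of Ezquerro, Hernández-Verón and Magreñán that we improve requires $h<1/10$ when the Lipschitz and center-Lipschitz constants coincide.

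*MSC:* 47H99, 65H10, 65J15, 45G10.

*Keywords:* third-order iterative process; global convergence; auxiliary point; optimal convergence ball; recurrence relations.

## 1. Introduction

Let $F:\Omega\subseteq X\to Y$ be continuously differentiable, where $X$ and $Y$ are Banach spaces and $\Omega$ is open and convex. The success of an iterative process for $F(x)=0$ depends on where it starts. A semilocal theorem proves that a solution exists, but certifies a single starting point. A local theorem certifies a whole ball, but its center is the unknown solution. A theorem of *restricted global convergence* has the advantages of both: from data at an auxiliary point $\widetilde x$, it gives a solution and a ball of good starting points centered at $\widetilde x$. We ask how large this ball can be.

We consider the family introduced in [2],

$$
\begin{cases}
y_n=x_n-[F'(x_n)]^{-1}F(x_n),\\
z_n=x_n+p\,(y_n-x_n),\qquad p\in(0,1],\\
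x_{n+1}=y_n-\dfrac1{p^2}[F'(x_n)]^{-1}\big((p-1)F(x_n)+F(z_n)\big),\qquad n\ge0.
\end{cases}\tag{1}
$$

For $p=1$, this is the two-step frozen Newton method. If $F$ is quadratic, that is, $F''$ is constant, every member of the family is Chebyshev's method.

Auxiliary points were used for Newton's method by Ezquerro and Hernández-Verón [3,4]. For (1), the closest result is [1, Theorem 3], recalled in Section 2. Let $\beta,\eta,K$ be the usual Kantorovich constants at $\widetilde x$, and let $h=K\beta\eta$. When the center-Lipschitz constant equals $K$, that theorem needs $h<1/10$, although a solution exists up to $h=1/2$. Convergence of the two-step method from the single point $\widetilde x$ under Kantorovich's condition is classical [6]. Further local and semilocal results for two-step methods appear in [7,8]. For Newton's method, Ferreira and Svaiter [5, Theorem 2.1] obtain a ball for every $h<1/2$, of radius $(1-2h)/(4K\beta)$.

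We define functions $\mathcal R_\lambda(h)$, for $0\le\lambda\le1$ and $0\le h<1/2$, by an explicit scalar recurrence. Assuming that $\Omega$ is large enough (containing $B(\widetilde x,1/(K\beta))$ always suffices), we prove the following.

- Process (1) converges on $B(\widetilde x,\mathcal R_\lambda(h)/(K\beta))$ whenever $\lambda\le 2p/(1+p)$ (Theorem 5).
- In terms of $\beta,\eta,K$, and over all Banach spaces, $\mathcal R_1$ gives the exact radius for $p=1$, and for every $p$ in the class of quadratic operators (Theorem 6). Likewise, $\mathcal R_0$ gives the exact radius for statements that, like the one in [1], hold for all $p$ at once (Theorem 7).
- We have $\mathcal R_0(h)\ge 2/5-h$ and
$$\mathcal R_1(h)\ge\Big(2+2\log_{8/3}\frac1{1-2h}\Big)^{-1},$$
and the second bound is asymptotically exact as $h\to1/2$ (Theorem 8).

We also show that the hypotheses of [1] imply ours when the two Lipschitz constants coincide, and we extend that theorem separately when they differ. For a fixed $p<1$ and general operators, we obtain lower and upper bounds for the optimal radius, but not its exact value.

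The proof compares $\{x_n\}$ with a sequence of auxiliary points that is controlled by Kantorovich's majorant [9]. The comparison rests on writing the correction in (1), up to a controlled remainder, as an average of linearizations of $F$.

We write $B(x,\varrho)$ and $\overline{B(x,\varrho)}$ for open and closed balls, and $\operatorname{co}$ for the convex hull.

## 2. Convergence conditions

We use the conditions of [1]:

**(C1)** At some $\widetilde x\in\Omega$, the bounded inverse $\widetilde\Gamma=[F'(\widetilde x)]^{-1}$ exists, with $\|\widetilde\Gamma\|\le\beta$ and $\|\widetilde\Gamma F(\widetilde x)\|\le\eta$.

**(C2)** $\|F'(x)-F'(y)\|\le K\|x-y\|$ for all $x,y\in\Omega$, where $K>0$.

Let $\widetilde K\in(0,K]$ satisfy

$$\|F'(x)-F'(\widetilde x)\|\le\widetilde K\|x-\widetilde x\|,\qquad x\in\Omega. \tag{2}$$

For $0<R<1/(\widetilde K\beta)$, put

$$\theta=\widetilde K\beta R,\qquad \ell=\frac{2\eta+(2+\theta)R}{2(1-\theta)},\qquad a_0=\frac{K\beta\ell}{1-\theta}. \tag{3}$$

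Theorem 3 of [1] states that (1) converges to a solution from every point of $B(\widetilde x,R)\subset\Omega$ if

$$\frac{2\eta+K\beta R^2}{2(1-\theta)}+\frac{a_0\ell}2\le R\qquad\text{and}\qquad a_0(a_0^2+4a_0+8)<8. \tag{4}$$

The second inequality means $a_0<0.7064\ldots$

Set $L=K\beta$, $h=L\eta$, and $G(x)=L\widetilde\Gamma F(\widetilde x+x/L)$ on $D=L(\Omega-\widetilde x)$. Then

$$G'(0)=I,\qquad \|G(0)\|\le h,\qquad \|G'(x)-G'(y)\|\le\|x-y\|. \tag{5}$$

The map $x\mapsto L(x-\widetilde x)$ carries the iterates for $F$ to those for $G$. Conversely, if $G$ satisfies (5), then $F(x)=G(Lx)/(\beta L)$ satisfies (C1) and (C2) with $\widetilde x=0$. We may therefore work with $G$. By the Banach lemma, $\|[G'(x)]^{-1}\|\le1/(1-\|x\|)$ for $x\in D$ with $\|x\|<1$.

We write

$$E(x,y)=G(y)-G(x)-G'(x)(y-x),\qquad \omega(a,b)=a\Big(b+\frac a2\Big)=\frac{(a+b)^2-b^2}2 .$$

The last line of (1) becomes $x_{n+1}=y_n-p^{-2}[G'(x_n)]^{-1}E(x_n,z_n)$. If $G$ is quadratic, then $E(x_n,z_n)=p^2E(x_n,y_n)$, so $\{x_n\}$ does not depend on $p$.

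**Lemma 1.** *Under (5), for $x,y,u,v\in D$,*

$$\|E(u,y)-E(u,v)\|\le\omega(\|y-v\|,\|v-u\|),\qquad \|E(x,y)-E(u,y)\|\le\omega(\|x-u\|,\|y-u\|).$$

*In particular, $\|E(u,y)\|\le\|y-u\|^2/2$.*

**Proof.** The first difference is $\int_0^1\big(G'(v+\tau(y-v))-G'(u)\big)(y-v)\,d\tau$. This gives the first bound and, with $v=u$, the last. The second difference is $E(x,u)+(G'(u)-G'(x))(y-u)$. ∎

The next lemma contains all the dependence on $p$.

**Lemma 2.** *Assume (5) and let $0\le\lambda\le2p/(1+p)$. There is a map $P:D\times D\to X$ with $P(x,x)=G(x)$ such that, for $x,y,u,v\in D$:*

*(a) $\|P(x,y)-P(u,y)\|\le(1-\lambda)\,\omega(\|x-u\|,\|y-u\|)$;*

*(b) $\|P(u,y)-P(u,v)-G'(u)(y-v)\|\le\lambda\,\omega(\|y-v\|,\|v-u\|)$;*

*(c) if $G(x)+G'(x)(y-x)=0$ and $z=x+p(y-x)$, then*
$$\|p^{-2}E(x,z)-P(x,y)\|\le\tfrac12(1-\lambda)\|y-x\|^2 .$$

*For $\lambda=p=1$, we can take $P(x,y)=G(y)$.*

**Proof.** For $\tau\in[0,1]$, let $w_\tau=x+\tau(y-x)$ and

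$$T_\tau(x,y)=G(w_\tau)+G'(w_\tau)(y-w_\tau)=G(y)-E(w_\tau,y).$$

Clearly $T_\tau(x,x)=G(x)$. We claim that $T_\tau$ satisfies (a) and (b) with $1-(1-\tau)^2$ in place of $\lambda$. Item (a) follows from the second bound in Lemma 1, since $\omega$ is homogeneous of degree two. For (b), put $w=u+\tau(y-u)$ and $w'=u+\tau(v-u)$. Then $T_\tau(u,y)-T_\tau(u,v)-G'(u)(y-v)$ equals

$$E(u,w)-E(u,w')+(1-\tau)\big[(G'(w)-G'(u))(y-v)+(G'(w)-G'(w'))(v-u)\big].$$

Its norm is at most $\big(\tau^2+2\tau(1-\tau)\big)\,\omega(\|y-v\|,\|v-u\|)$, which proves the claim.

Consequently, $P=\int T_\tau\,d\nu(\tau)$ satisfies (a) and (b) whenever $\nu$ is a probability measure on $[0,1]$ with $\int(1-\tau)^2d\nu=1-\lambda$. It remains to choose $\nu$ so that (c) holds.

First let $\lambda=2p/(1+p)$. If $p=1$, take the unit mass at $1$. If $p<1$, put $\tau_0=p/(1+p)$ and

$$d\nu=\frac{1-p}{p^2}\,\frac{d\tau}{(1-\tau)^2}\qquad\text{on }[\tau_0,p].$$

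This measure has mass one, and $\int(1-\tau)^2d\nu=(1-p)/(1+p)=1-\lambda$. Since

$$\frac{d}{d\tau}\,\frac{G(w_\tau)}{1-\tau}=\frac{T_\tau(x,y)}{(1-\tau)^2},$$

we obtain $P(x,y)=p^{-2}\big(G(w_p)-(1-p^2)G(w_{\tau_0})\big)$. Under the hypothesis of (c), we have $G(w_\tau)=(1-\tau)G(x)+E(x,w_\tau)$. Hence

$$p^{-2}E(x,z)-P(x,y)=\frac{1-p^2}{p^2}\,E(x,w_{\tau_0}),$$

whose norm is at most $\frac{1-p}{2(1+p)}\|y-x\|^2$. This is (c).

If $\lambda=2cp/(1+p)$ with $0\le c<1$, use $c\nu$ plus the mass $1-c$ at $0$. Item (c) follows by the triangle inequality, because under its hypothesis $T_0(x,y)=0$ and $\|p^{-2}E(x,z)\|\le\|y-x\|^2/2$. ∎

## 3. Analysis of global convergence

We first study the scalar sequences that define the radius, and then show that they control process (1).

### 3.1. Recurrence relations

Fix $\lambda\in[0,1]$, $h\in[0,1/2)$ and $r\ge0$. Let $\phi(t)=h-t+t^2/2$, whose smaller zero is $t^*=1-\sqrt{1-2h}$. Starting from $t_0=0$, define

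$$m_n=1-t_n,\qquad \delta_n=\frac{\phi(t_n)}{m_n},\qquad \varepsilon_n=\frac{\lambda\delta_n^2}{2m_n},\qquad t_{n+1}=t_n+\delta_n+\varepsilon_n .$$

Taylor's formula gives

$$\phi(t_{n+1})=\tfrac12(1-\lambda)\delta_n^2+\omega(\varepsilon_n,\delta_n). \tag{6}$$

With $h_n=\delta_n/m_n$ and $\mu(h)=1-h-\lambda h^2/2$, we also have

$$m_{n+1}=\mu(h_n)\,m_n,\qquad 1-2h_n=\frac{1-2h}{m_n^2}. \tag{7}$$

By induction, $\phi(t_n)\ge0$, $m_n>0$, $0\le h_n<1/2$ and $\mu(h_n)\ge3/8$. Thus $\{t_n\}$ is nondecreasing and bounded by $t^*$. It follows that $\delta_n\to0$, $t_n\to t^*$ and $h_n\downarrow0$.

Next, put $\rho_0=r$. As long as $\rho_n<m_n$, define

$$s_n=\frac{m_n\delta_n+\rho_n^2/2}{m_n-\rho_n},\qquad d_n=\rho_n+s_n,$$

$$\rho_{n+1}=\frac1{2m_n}\Big[(1-\lambda)(2d_n^2-s_n^2)+\lambda(s_n^2-\delta_n^2)+\frac{\rho_nd_n^2}{m_n-\rho_n}\Big]. \tag{8}$$

We call $(h,r)$ *admissible* for $\lambda$ if $t_n+\rho_n<1$ for all $n$, and we set

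$$\mathcal R_\lambda(h)=\sup\{r\ge0:(h,r)\text{ is admissible for }\lambda\},\qquad \sup\emptyset=0 .$$

For an admissible pair, we put $\sigma_\lambda(h,r)=\sup_n\big(t_n+\max\{\rho_n,s_n\}\big)$.

In the variables $h_n$ and $r_n=\rho_n/m_n$, the recurrence is autonomous:

$$h_{n+1}=\kappa(h_n),\qquad r_{n+1}=g(h_n,r_n).$$

Here, with $s=(h+r^2/2)/(1-r)$ and $d=r+s$,

$$\kappa(h)=\frac{(1-\lambda)h^2+\lambda h^3+\lambda^2h^4/4}{2\mu(h)^2},\qquad 
g(h,r)=\frac{(1-\lambda)(2d^2-s^2)+\lambda(s^2-h^2)+\frac{rd^2}{1-r}}{2\mu(h)} .$$

Admissibility means that $r_n<1$ for all $n$. On $[0,1/2)\times[0,1)$, both functions are power series with nonnegative coefficients. They are therefore nondecreasing in each variable, and $g$ is strictly increasing in $r$. In particular, a pair remains admissible when $h$ or $r$ is decreased.

**Lemma 3.** *(a) The admissible pairs form a relatively closed subset of $[0,1/2)\times[0,\infty)$. Hence, for $r>0$, the pair $(h,r)$ is admissible if and only if $r\le\mathcal R_\lambda(h)$.*

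*(b) If $0\le r<\mathcal R_\lambda(h)$, then $\rho_n\to0$.*

*(c) Every admissible pair satisfies $\sigma_\lambda(h,r)\le1$.*

**Proof.** (a) We have $g(h,r)\ge g(0,r)\to\infty$ as $r\to1$. So there is $c<1$ such that admissibility is equivalent to $r_n\le c$ for all $n$. By continuity, this condition passes to limits.

(b) The series $g(0,r)$ has no terms of degree less than two. Thus $g(0,r)/r$ increases strictly from $0$ to $\infty$. It equals $1$ at a unique $\bar r\in(0,1)$, and $\partial_rg(0,\bar r)\ge2$.

Choose an admissible pair $(h,r')$ with $r'>r$, and let $\{r'_n\}$ be its sequence. If $\liminf r_n\ge\bar r$, then $r'_{n+1}-r_{n+1}\ge\frac32(r'_n-r_n)>0$ for all large $n$. This is impossible, because $r'_n<1$.

We can therefore choose $c$ with $\liminf r_n<c<\bar r$. Since $h_n\to0$, we have $g(h_n,c)<c$ for large $n$, and so $r_n\le c$ eventually. Then $a=\limsup r_n$ satisfies $a<\bar r$ and $a\le g(0,a)$, which forces $a=0$.

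(c) It suffices to show that $g(h,r)<1$ implies $s<1$, and to apply this to $(h_n,r_n)$. Since $2d^2-s^2\ge s^2$, the inequality $g(h,r)<1$ gives $h+s^2/2+rd^2/2<1$. If $s\ge1$, the left side is at least

$$(1-r-r^2/2)+\tfrac12+\tfrac12r(1+r)^2>1,$$

a contradiction. ∎

The radius can be computed by bisection. A pair is rejected once some $r_n\ge1$. It is accepted once $r_{n+1}\le r_n$, because $\{r_n\}$ is then nonincreasing from that index on.

We now advance the auxiliary point and the iterate together.

**Lemma 4.** *Assume (5), let $\lambda$ and $P$ be as in Lemma 2, and let $\rho_n<m_n$. Suppose that $D$ contains the closed balls about $0$ of radii $t^*$ and $t_n+\max\{\rho_n,s_n\}$, and that*

$$\|u\|\le t_n,\qquad \|G(u)\|\le\phi(t_n),\qquad \|x-u\|\le\rho_n .$$

*Then the step $x\mapsto(y,z,x_+)$ of (1) is well defined, and so are*

$$v=u-[G'(u)]^{-1}G(u),\qquad u_+=v-[G'(u)]^{-1}P(u,v).$$

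*Moreover,*

$$\|u_+-u\|\le t_{n+1}-t_n,\qquad \|G(u_+)\|\le\phi(t_{n+1}),\qquad \|x_+-u_+\|\le\rho_{n+1}.$$

**Proof.** We omit the index $n$ and write $U=G'(u)$ and $A=G'(x)$. Then $\|U^{-1}\|\le1/m$, $\|A^{-1}\|\le1/(m-\rho)$ and $\|v-u\|\le\delta$. In particular, $v\in D$.

We have $P(u,u)+U(v-u)=0$ and $P(v,v)=G(v)=E(u,v)$. Items (b) and (a) of Lemma 2 therefore give

$$\|P(u,v)\|\le\tfrac12\lambda\delta^2,\qquad \|G(v)-P(u,v)\|\le\tfrac12(1-\lambda)\delta^2 .$$

Hence $\|u_+-v\|\le\varepsilon$, which proves the first estimate and shows that $u_+\in D$. The second estimate follows from Lemma 1, (6) and

$$G(u_+)=\big[G(v)-P(u,v)\big]+\big[E(u,u_+)-E(u,v)\big]. \tag{9}$$

Next,

$$A(y-v)=-G(x)-A(v-x)=E(x,v)-E(u,v), \tag{10}$$

so that $\|y-v\|\le\omega(\rho,\delta)/(m-\rho)=s-\delta$. Thus $\|y-u\|\le s$ and $\|y-x\|\le d$, and $y,z\in D$.

Put $C=p^{-2}E(x,z)$. Then $\|C\|\le d^2/2$ and $x_+=y-A^{-1}C$. We have

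$$
\begin{aligned}
U(x_+-u_+)={}&\big[P(x,y)-C\big]+\big[P(u,y)-P(x,y)\big]\\
&+\big[P(u,v)+U(y-v)-P(u,y)\big]+(A-U)A^{-1}C .
\end{aligned}\tag{11}
$$

By Lemma 2 and (5), the four terms have norms at most

$$\frac{(1-\lambda)d^2}2,\qquad\frac{(1-\lambda)(d^2-s^2)}2,\qquad\frac{\lambda(s^2-\delta^2)}2,\qquad\frac{\rho d^2}{2(m-\rho)} .$$

By (8), their sum is $m\rho_{n+1}$. ∎

### 3.2. Global convergence

**Theorem 5.** *Assume (C1) and (C2), with $L=K\beta$ and $h=L\eta<1/2$. Let $p\in(0,1]$ and $0\le\lambda\le2p/(1+p)$; if $F$ is quadratic, any $\lambda\in[0,1]$ is allowed. Suppose that*

$$0<R\le\mathcal R_\lambda(h)/L$$

*and*

$$B\big(\widetilde x,\sigma_\lambda(h,LR)/L\big)\cup\overline{B(\widetilde x,t^*/L)}\subset\Omega. \tag{12}$$

*Condition (12) holds, in particular, if $B(\widetilde x,1/L)\subset\Omega$.*

*Then $F$ has a zero $x^*\in\overline{B(\widetilde x,t^*/L)}$, which is its only zero in $B(\widetilde x,(2-t^*)/L)\cap\Omega$. From every $x_0\in B(\widetilde x,R)$, process (1) is well defined and converges to $x^*$, with*

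$$L\|x_n-x^*\|\le\rho_n+t^*-t_n,\qquad n\ge0, \tag{13}$$

*where (8) is started at $\rho_0=L\|x_0-\widetilde x\|$.*

**Proof.** The quadratic case reduces to $p=1$. We work with $G$, so that $\rho_0=\|x_0\|<LR$. By Lemma 3, the pairs $(h,LR)$ and $(h,\rho_0)$ are admissible, $\sigma_\lambda(h,LR)\le1$, and $\rho_n\to0$. Strict monotonicity in $r$ gives

$$t_n+\max\{\rho_n,s_n\}<\sigma_\lambda(h,LR)\qquad\text{for all }n.$$

Thus (12) allows us to apply Lemma 4 repeatedly, starting from $u_0=0$. We obtain a sequence $\{u_n\}$, independent of $x_0$, such that

$$\|u_{n+1}-u_n\|\le t_{n+1}-t_n,\qquad\|G(u_n)\|\le\phi(t_n),\qquad\|x_n-u_n\|\le\rho_n .$$

Hence $\{u_n\}$ converges to a zero $x^*$ of $G$, with $\|x^*-u_n\|\le t^*-t_n$. This gives (13) and $x_n\to x^*$.

Uniqueness follows by the usual argument. If $G(w)=0$ and $\|w\|<2-t^*$, then $J=\int_0^1G'(x^*+\tau(w-x^*))\,d\tau$ satisfies $\|I-J\|<1$ and $J(w-x^*)=0$. So $w=x^*$. ∎

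## 4. Optimality of the convergence ball

By the change of variables in Section 2, it is enough to construct operators satisfying (5). The grading of the basis vectors below adapts a known idea: Newton iterates for polynomial systems group trees according to their Strahler number [10], [11, Section 6.4]. We add signs that prevent cancellation between the auxiliary sequence and the error in the starting point.

**Theorem 6.** *Let $0\le h<1/2$ and $\lambda=1$. There is a quadratic operator $G:\ell^1\to\ell^1$ satisfying (5) with the following properties, for every $p\in(0,1]$.*

*(a) If $(h,r)$ is admissible, there is $x_0$ with $\|x_0\|=r$ such that, for all $n$,*
$$\|x_n\|=t_n+\rho_n,\qquad\|y_n\|=t_n+s_n,\qquad\|x_n-x^*\|=\rho_n+t^*-t_n .$$

*(b) If $r>\mathcal R_1(h)$, there is $x_0\in B(0,r)$ from which (1) reaches a point where $G'$ is not injective.*

**Proof.** We may take $p=1$. Label the unit vectors of real $\ell^1$ as $e_0,e_1,\dots$ and $f_0,f_1,\dots$ For $i\le j$, set

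$$i\circ j=j\circ i=\begin{cases}j+1,&\lfloor i/2\rfloor=\lfloor j/2\rfloor,\\ j,&\text{otherwise.}\end{cases}$$

Define a commutative, nonassociative bilinear product by the following rules, for all $i,j\ge0$:

$$e_ie_j=e_{i\circ j},\qquad f_if_j=f_{i\circ j},\qquad e_if_j=\begin{cases}-f_{i\circ j},& i\text{ even and }j\le i+2,\\ f_{i\circ j},&\text{otherwise.}\end{cases}$$

It satisfies $\|ab\|\le\|a\|\|b\|$. Hence $G(x)=x-he_0-x^2/2$ satisfies (5), with $G'(x)w=w-xw$ and $E(x,y)=-(y-x)^2/2$.

Take $x_0=rf_0$ and $u_0=0$, and define $\{u_n\}$ as in Lemma 4 with $P(u,v)=G(v)$. We claim that, as long as $\rho_n$ is defined,

$$u_n\in t_n\operatorname{co}\{e_i:i<2n\},\qquad G(u_n)=-\phi(t_n)e_{2n},\qquad x_n-u_n\in\rho_n\operatorname{co}\{f_{2n},f_{2n+1}\}. \tag{14}$$

For $n=0$, the first statement means $u_0=0$, and the claim is clear. Assume (14) and $\rho_n<m_n$. We use the notation of Lemma 4, and put $k=2n$, $\xi=x-u$ and $Mw=\xi w$.

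Let $W$ be the closed span of the $e_i$ with $i\ge k$ and the $f_j$ with $j\ge k+1$. The multiplication rules give $uw=tw$ for $w\in W$, and $MW\subset W$. Therefore, on $W$,

$$U=mI,\qquad A^{-1}=\sum_{j\ge0}m^{-j-1}M^j .$$

It follows that $v=u+\delta e_k$ and $u_+=v+\varepsilon e_{k+1}$. By (9) and (6), $G(u_+)=-\phi(t_{n+1})e_{k+2}$. This proves the first two statements for $n+1$.

For $\zeta=v-y$, identity (10) gives

$$A\zeta=-\delta e_k\xi+\xi^2/2\in\omega(\rho,\delta)\operatorname{co}\{f_{k+1},f_{k+2}\}.$$

Since $Mf_{k+1}=Mf_{k+2}=\rho f_{k+2}$, we obtain $\zeta\in(s-\delta)\operatorname{co}\{f_{k+1},f_{k+2}\}$. In particular, $\|y\|=t+s$.

The first two terms of (11) vanish, and the other two give

$$2U(x_+-u_+)=(\zeta^2-2\delta e_k\zeta)+MA^{-1}(\delta e_k-\xi-\zeta)^2 .$$

By the sign rule,

$$\zeta^2-2\delta e_k\zeta\in(s^2-\delta^2)\operatorname{co}\{f_{k+2},f_{k+3}\},$$

$$(\delta e_k-\xi-\zeta)^2\in d^2\operatorname{co}\{e_{k+1},f_{k+1},f_{k+2},f_{k+3}\}.$$

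The operator $M$ maps the last convex hull into $\rho\operatorname{co}\{f_{k+2},f_{k+3}\}$. So $MA^{-1}$ maps it into $\frac{\rho}{m-\rho}\operatorname{co}\{f_{k+2},f_{k+3}\}$. Comparing with (8), we get $x_+-u_+\in\rho_{n+1}\operatorname{co}\{f_{k+2},f_{k+3}\}$. This proves (14).

Since $x^*=\sum_n(\delta_ne_{2n}+\varepsilon_ne_{2n+1})$, item (a) follows.

For (b), take $r'\in(\mathcal R_1(h),r)$, and let $N$ be the first index with $r_N\ge1$ when $r_0=r'$. For $r_0\in[0,r']$, the earlier terms are less than $1$ and $r_N$ depends continuously on $r_0$. Moreover, $r_N=0$ when $r_0=0$. So some $r_0\le r'$ gives $t_N+\rho_N=1$. Starting from $x_0=r_0f_0$, we get from (14)

$$G'(x_N)f_{2N+2}=(1-t_N-\rho_N)f_{2N+2}=0.\qquad∎$$

Thus, for $p=1$, a single operator shows that the radius, the error bound (13) and the number $\sigma_1$ in (12) are all sharp.

We turn to the other end of the family. For $\lambda=0$, the identity $d_n^2-s_n^2=2m_n(s_n-\delta_n)$ reduces (8) to

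$$\rho_{n+1}=s_n-\delta_n+\frac{d_n^2}{2(m_n-\rho_n)} . \tag{15}$$

**Theorem 7.** *Let $0\le h<1/2$ and $r>\mathcal R_0(h)$. There are a finite-dimensional space $X$, a smooth operator $X\to X$ satisfying (5), and a point of $B(0,r)$ from which, for all sufficiently small $p$, process (1) reaches a point with singular derivative.*

**Proof.** Take $\lambda=0$. By Lemma 3(a), the pair $(ch,cr)$ is not admissible for some $c\in(0,1)$. Let $N$ be its first index with $r_N\ge1$. As $r_N$ is continuous in $c$ and vanishes at $c=0$, we can decrease $c$ so that $r_N=1$. The scalar sequences and $\phi$ below refer to this pair $(ch,cr)$.

Let $X$ have basis $e_0,\dots,e_{N+1},f_0,\dots,f_{N+1}$ and the $\ell^1$ norm. With $e_{N+2}=f_{N+2}=0$, define a commutative product by

$$e_i^2=e_{i+1},\qquad e_if_i=f_{i+1},\qquad f_i^2=-f_{i+1},$$

$$e_ie_j=f_ie_j=e_j,\qquad e_if_j=f_if_j=f_j\qquad(i<j).$$

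Again $\|ab\|\le\|a\|\|b\|$. For $n\le N$, put

$$G_0(x)=x-che_0-x^2/2,\qquad u_n=\sum_{i<n}\delta_ie_i,\qquad x_n=u_n+\rho_nf_n .$$

Then

$$G_0'(u_n)e_n=m_ne_n,\qquad G_0'(x_n)f_{n+1}=(m_n-\rho_n)f_{n+1}. \tag{16}$$

By induction and (6), $G_0(u_n)=-\phi(t_n)e_n$, and $u_{n+1}$ is the Newton iterate of $u_n$. For $n<N$, we have $\|x_n\|<1$. By (10) and (16), the Newton iterate of $x_n$ is

$$y_n=u_{n+1}+(s_n-\delta_n)f_{n+1},\qquad\text{so that}\qquad\|y_n-x_n\|=d_n .$$

Choose linear functionals $\psi_n$ of norm one with $\psi_n(y_n-x_n)=d_n$.

We change the second derivative near each $x_n$ by a standard logarithmic cutoff. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For small $\epsilon>0$, let $\chi(w)=\chi_0(\epsilon\ln|w|)$ and $\chi(0)=1$, where $|\cdot|$ is the Euclidean norm. Then $\|\chi^{(j)}(w)\|=O(\epsilon|w|^{-j})$ for $j=1,2$. Define

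$$G(x)=G_0(x)+\frac12\sum_{n<N}\chi(x-x_n)\Big((x-x_n)^2-\psi_n(x-x_n)^2f_{n+1}\Big).$$

The points $0,x_0,\dots,x_N$ are distinct, since every $\rho_n>0$. For small $\epsilon$, the supports of the added terms are disjoint and avoid $0$ and $x_N$. Thus $G$ and $G'$ agree with $G_0$ and $G_0'$ at all these points. On the $n$th support,

$$G''(x)(a,b)=-(1-\chi)\,ab-\chi\,\psi_n(a)\psi_n(b)f_{n+1}+O(\epsilon\|a\|\|b\|),$$

where $\chi=\chi(x-x_n)$. We can therefore fix $\epsilon$ so that $G'$ is Lipschitz with a constant $c_1\in[1,1/c)$.

For small $p$, we have $\chi(z_n-x_n)=1$ for all $n<N$. The remainder of $G$ then satisfies $p^{-2}E(x_n,z_n)=-d_n^2f_{n+1}/2$. By (15) and (16), process (1) for $G$ maps $x_n$ to $x_{n+1}$, and $G'(x_N)$ is singular.

Finally, $x\mapsto c_1G(x/c_1)$ satisfies (5), and the corresponding starting point has norm $c_1cr<r$. ∎

## 5. Particular cases

First, we give radii in closed form.

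**Theorem 8.** *Let $0\le h<1/2$ and $\Lambda=\log_{8/3}\frac1{1-2h}$. Then:*

*(a) $\mathcal R_0(h)\ge\frac25-h$;*

*(b) $\mathcal R_1(h)\ge\dfrac1{2+2\Lambda}$;*

*(c) $2\Lambda\,\mathcal R_1(h)\to1$ as $h\to1/2$.*

**Proof.** (a) Let $\lambda=0$, $0<w=h+r\le2/5$ and $b=1-h^2/w^2\in[0,1]$. Then $s-h=bw^2/(2(1-r))\le bw/3$, so $d\le w(1+b/3)$. Also, $(1-h)(1-r)\ge3/5$ and $1-h\ge3/5$. By (15),

$$\kappa(h)+g(h,r)\le\frac56w^2\Big[\frac53(1-b)+b+\Big(1+\frac b3\Big)^2\Big]=\frac56w^2\Big(\frac83+\frac{b^2}9\Big)\le\frac{25}{27}\,w .$$

Hence $h_n+r_n\le2/5$ for all $n$.

(b) Let $\lambda=1$, $q=r/(1-r)$ and $\mu=\mu(h)$. Expanding the definition of $g$ gives

$$\frac{g(h,r)}r=\frac{12h^2+12h(1+2h)q+(1+2h)^2q^2(4+q)}{8\mu}. \tag{17}$$

Put $\gamma=\gamma(h)=3h/\mu\in[0,4]$. We first show that

$$\frac1r\ge2+\gamma\quad\Longrightarrow\quad\frac1{g(h,r)}\ge\frac1r-\gamma. \tag{18}$$

The hypothesis means $q\le1/(1+\gamma)$. The numerator in (17) is convex in $h$, so it is bounded by its chord on $[0,1/2]$:

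$$(1-2h)\,q^2(4+q)+2h\,(3+12q+16q^2+4q^3).$$

Using $(1-2h)/\mu\le1-\gamma/4$ and $q\le1$, we obtain

$$\frac gr\le\Big(1-\frac\gamma4\Big)\frac58q^2+\frac\gamma4+\gamma q+\frac53\gamma q^2 .$$

On the other hand,

$$\frac1{1-\gamma r}=1+\frac{\gamma q}{1-(\gamma-1)q}\ge1+\gamma q+\gamma(\gamma-1)q^2 .$$

Since $\frac83-\gamma\le\frac83(1-\frac\gamma4)$, subtraction gives

$$\frac gr-\frac1{1-\gamma r}\le\Big(1-\frac\gamma4\Big)\Big[\Big(\frac58+\frac83\gamma\Big)q^2-1\Big]\le0 .$$

The last inequality holds because $\frac58+\frac83\gamma\le(1+\gamma)^2$. This proves (18).

The function $-\mu\ln\mu$ is concave in $h$, as its second derivative is $1+\ln\mu-(1+h)^2/\mu\le0$. Comparison with its chord on $[0,1/2]$ gives $\gamma(h)\le4\log_{8/3}(1/\mu(h))$. By (7), $\prod_n\mu(h_n)=\sqrt{1-2h}$, and so $\sum_n\gamma(h_n)\le2\Lambda$.

If $1/r_0=2+2\Lambda$, then (18) yields $1/r_n\ge2+\sum_{i\ge n}\gamma(h_i)$ for all $n$. The pair $(h,r_0)$ is therefore admissible.

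(c) By (17), $g(h,r)\ge\alpha(h)\,r(1+4r)$, where $\alpha(h)=3h^2/(2\mu)$ satisfies

$$0\le1-\alpha(h)=\frac{(1-2h)(1+h)}{\mu}\le4(1-2h).$$

For $h$ near $1/2$, let $N=\lfloor\Lambda/2-\sqrt\Lambda\rfloor$ and $\Pi_n=\prod_{i<n}\alpha(h_i)$. From (7), $1-2h_n\le(8/3)^{2n-\Lambda}$. Hence $\Pi_N\to1$ as $h\to1/2$.

Take $r_0=\mathcal R_1(h)$ and $b_n=\Pi_n/(4\Pi_Nr_n)$. For $n<N$, we have $4r_n\ge1/b_n$, and so $b_{n+1}\le b_n^2/(1+b_n)$. Using $\ln(1-a)\le-a$ with $a=1/(1+b_n)$, we deduce

$$b_{n+1}+\ln b_{n+1}\le b_n+\ln b_n-1 .$$

Since $b_N>1/4$, it follows that $b_0+\ln b_0\ge N-2$, and thus $b_0\ge(1-o(1))\Lambda/2$. Therefore $\mathcal R_1(h)=1/(4\Pi_Nb_0)\le(1+o(1))/(2\Lambda)$. Together with (b), this proves (c). ∎

In particular, if $B(\widetilde x,1/L)\subset\Omega$, the single inequality $K\beta(\eta+R)\le2/5$ gives convergence on $B(\widetilde x,R)$ for every $p$. Also, (C1) remains true when $\eta$ is increased. So Theorems 6 and 8(c) show that, for $h\ge1/2$, conditions (C1) and (C2) guarantee no positive radius for any $p$.

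Second, we check that Theorem 5 contains [1, Theorem 3] when $\widetilde K=K$, without any extra assumption on $\Omega$.

**Proposition 9.** *Let $\widetilde K=K$, $0<R<1/L$ and $B(\widetilde x,R)\subset\Omega$. If (4) holds, then $h<1/10$ and the hypotheses of Theorem 5 hold with $\lambda=0$.*

**Proof.** Put $r=LR$ and $w=L\ell=(h+r+r^2/2)/(1-r)$, so that $w\ge h+r$. The first condition in (4) reads

$$h+r^2/2+w^2/2\le r(1-r). \tag{19}$$

It implies $2r^2-(1-h)r+h+h^2/2\le0$. The discriminant $1-10h-3h^2$ is then nonnegative, so $h<1/10$. If $r\le3/10$, then $h+r<2/5$. Otherwise, $h+r\le a_0(1-r)^2<2/5$. Thus $r\le\mathcal R_0(h)$ by Theorem 8(a).

Inequality (19) also gives $\phi(r)<0$, so $t^*<r$. If $t_n+\rho_n\le r$, then

$$t_n+s_n=\frac{h+\rho_n^2/2-t_n^2/2-t_n\rho_n}{1-t_n-\rho_n}\le\frac{h+r^2/2}{1-r},\qquad d_n\le r+\frac{h+r^2/2}{1-r}\le w .$$

By (15) and (19), $t_n+s_n\le t_{n+1}+\rho_{n+1}\le r$. By induction, $\sigma_0(h,r)\le r$, and (12) holds. ∎

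Third, when $\widetilde K$ is much smaller than $K$, the operator belongs to a smaller class, to which Section 4 does not apply. In that case the invariant-ball argument of [1] can be refined by also using (2) in the remainder estimates. Below, $K=\infty$ means that (C2) is not assumed.

**Theorem 10.** *Assume (C1), (2) and (C2), with $\widetilde K\le K\le\infty$. Let $0<R<1/(\widetilde K\beta)$ and $B(\widetilde x,R)\subset\Omega$. With the notation (3), put $c=2\theta/(1-\theta)$ and $b=\min\{a_0/2,\,c/p\}$. If*

$$\frac{2\eta+\min\{K,3\widetilde K\}\beta R^2}{2(1-\theta)}+b\ell\le R,\qquad q:=b+(1+b)\min\Big\{\frac{(1+b)a_0}2,\,c\Big\}<1,$$

*then, from every $x_0\in B(\widetilde x,R)$, process (1) is well defined and converges to a zero of $F$ in that ball.*

**Proof.** Let $E_F$ be the linearization remainder of $F$. For $x,x',w$ in the ball, we have $\|[F'(x')]^{-1}F'(\widetilde x)\|\le1/(1-\theta)$ and

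$$\|[F'(x')]^{-1}E_F(x,w)\|\le\min\Big\{\frac{a_0\|w-x\|}{2\ell},\,c\Big\}\|w-x\|, \tag{20}$$

$$\|\widetilde\Gamma F(x)-(x-\widetilde x)\|\le\eta+\theta R/2<R. \tag{21}$$

In particular, $\|y_0-x_0\|\le\ell$.

Suppose that $x_n$ is in the ball and $\|y_n-x_n\|\le\ell$. We have

$$y_n-\widetilde x=[F'(x_n)]^{-1}\big(E_F(x_n,\widetilde x)-F(\widetilde x)\big),\qquad\|E_F(x_n,\widetilde x)\|<\tfrac12\min\{K,3\widetilde K\}R^2 .$$

Hence $\|y_n-\widetilde x\|<R-b\ell$, and $z_n$ is in the ball. By (20), $\|x_{n+1}-y_n\|\le b\|y_n-x_n\|$, so $x_{n+1}$ is in the ball too. Applying (20) to

$$F(x_{n+1})=E_F(x_n,x_{n+1})-p^{-2}E_F(x_n,z_n)$$

gives $\|y_{n+1}-x_{n+1}\|\le q\|y_n-x_n\|$.

Therefore $\{x_n\}$ is a Cauchy sequence, and $F(x_n)\to0$ because $F'$ is bounded on the ball. By (21), the limit lies in the open ball, so it is a zero of $F$. ∎

Since $b\le a_0/2$, conditions (4) imply those of Theorem 10 for every $\widetilde K\le K$. Moreover, Theorem 10 applies, whatever $K$ is, when $R=p/(12\widetilde K\beta)$ and $\eta\le R/2$. Indeed, $b,c\le2/11$ in that case, and the left side of the first condition is at most $239R/242$.

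**Example 11.** Table 1 shows the values of $K\beta R$ given by (4), with $\widetilde K=K$, and by Theorem 5. A dash means that (4) gives no ball.

*Table 1. Normalized radii, truncated to two decimals.*

| | $h=0$ | $h=0.25$ | $h=0.4$ |
|---|---|---|---|
| Conditions (4) | 0.30 | – | – |
| $\mathcal R_0$ (all $p$) | 0.41 | 0.20 | 0.04 |
| $\mathcal R_{2/3}$ ($p\ge1/2$) | 0.50 | 0.32 | 0.18 |
| $\mathcal R_1$ ($p=1$, or $F$ quadratic) | 0.55 | 0.39 | 0.27 |

**Example 12.** As in [1], consider Chandrasekhar's equation in $\Omega=C[0,1]$, given by

$$[F(x)](s)=x(s)-1-\frac{\varpi_0}2\,s\,x(s)\int_0^1\frac{x(t)}{s+t}\,dt ,$$

with $\widetilde x\equiv1$ and $0<\varpi_0\le1$. With $c=\varpi_0\ln2$, we can take

$$K=\widetilde K=c,\qquad\beta=\frac1{1-c},\qquad\eta=\frac c{2(1-c)} .$$

Thus $L=c/(1-c)$ and $h=L^2/2$. The operator is quadratic, so $\lambda=1$ is allowed for every $p$.

For $\varpi_0=1/4$, the radius obtained in [1] is $1.38785$. Here $L\approx0.20961$ and $h\approx0.021968$, and Theorem 8(b) already gives $R=2.28$. Starting (17) at $r_0=0.538$, we find $r_1\approx0.547$ and $r_2\approx0.521<r_1$. This pair is therefore admissible, and (1) converges on $B(1,2.566)$.

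With these constants, conditions (4) fail for all $\varpi_0\ge0.446$, by Proposition 9. Theorems 5 and 8 give a ball for every $\varpi_0<1/(2\ln2)=0.721\ldots$ For instance, $R=0.163$ is valid for $\varpi_0=0.7$.

## 6. Conclusions

Under (C1) and (C2), on a sufficiently large domain, a scalar recurrence with parameter $\lambda=2p/(1+p)$ controls process (1) on a ball around the auxiliary point. In terms of $\beta,\eta,K$, and over all Banach spaces, the case $\lambda=1$ gives the exact radius and exact error bounds for the two-step frozen Newton method and for quadratic equations. This radius is positive precisely when $K\beta\eta<1/2$. The case $\lambda=0$ gives the exact radius common to the whole family. For a fixed $p\in(0,1)$ and general operators, the optimal normalized radius lies between $\mathcal R_{2p/(1+p)}(h)$ and $\mathcal R_1(h)$, and we leave its exact value open.
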